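# Tight Bounds for Sequential Allocation with an Unknown Scoring Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who share $p$ indivisible items by picking in turn according to a policy. Values are additive and come from a common scoring function, and rankings are independent and uniformly random. For two agents, alternation is known to be optimal for all linear scoring functions at once. We show how much of this survives for arbitrary scoring functions.

For chores and a fixed number $n\ge2$ of sincere agents, every policy, even a randomized one, has expected social cost $\Omega(p^{1/(2n-1)})$ times that of the best policy for some cost function. This bound is tight, and alternation does not attain it. For two sincere agents and deterministic policies, the best possible factor is $(1+o(1))(p/\pi)^{1/3}$.

In contrast, alternation between two agents has the tight guarantees $15/16$ for goods with sincere play, $9/10$ for goods with strategic play, and $9/8$ for chores with strategic play. We also refute a published claim that its optimality carries over from sincere to strategic play for every utility function.

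## 1 Introduction

Letting agents pick in turn is a simple way to share indivisible items, as nobody has to report any values. Bouveret and Lang [2011] proposed choosing the order of turns, or *policy*, to maximize expected social welfare under a scoring function. Kalinowski, Narodytska and Walsh [2013a] proved that, for two agents with independent uniform rankings, the alternating policy is optimal for every linear scoring function. They remarked that it is not optimal for $k$-approval, but did not bound the loss. A designer who elicits no values will rarely know the scoring function. We therefore ask how close one policy can come to being optimal for all scoring functions.

For chores and sincere agents, the answer is that no policy comes close. With $n$ fixed, alternation loses a factor $\Theta(p^{1/n})$, and the least that any policy can lose is $\Theta(p^{1/(2n-1)})$. For two agents and deterministic policies we also find the leading constant. It is attained when one agent first takes all but $\Theta(p^{2/3})$ of the chores and the agents then alternate.

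With two agents, the loss becomes a small constant if the items are goods or if play is strategic. The table gives the exact worst-case ratios between alternation and the best policy.

| Two agents | Sincere | Strategic |
|---|---|---|
| Goods (welfare) | $15/16$ | $9/10$ |
| Chores (cost) | $\gamma_p\sim\sqrt{2p/\pi}$ | $9/8$ |

Our analysis also shows that Theorem 3 of Kalinowski et al. [2013a], on strategic behaviour, is false for general utility functions. Its consequence for Borda utilities stands.

Other work addresses related questions. Bouveret et al. [2023] optimize non-interleaving policies for a known scoring function. Halpern et al. [2026] bound the welfare of truthful mechanisms for random goods, and Gonczarowski et al. [2023] study voting rules that work for an unknown value distribution. Policies for chores have been analysed for worst-case maximin share guarantees, where the ratios are constants [Aziz et al., 2024; Feige and Huang, 2023; Lin et al., 2026]. We know of no earlier work that determines the ratios studied here.

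## 2 Notation

There are $n\ge2$ agents and $p\ge2$ items. The agents' rankings are independent and uniformly random (*full independence*). A policy $\sigma\in\{1,\dots,n\}^p$ lists who picks at each step. A *randomized policy* is a lottery over policies that is independent of the rankings. We write Alt for $12\ldots n12\ldots n\ldots$. Until Section 6, agents are *sincere*: they pick their highest ranked remaining item.

We number turns backwards, so that *turn $t$* is the one at which $t$ items remain. Let $S_i$ be the set of turns of agent $i$, and let $L$ be the agent who picks last. We put
$$B_i=\prod_{s\in S_i,\ s\ge2}\frac{s}{s-1},\qquad \gamma_p=\prod_{3\le s\le p,\ s\text{ odd}}\frac{s}{s-1}.$$
Then $\prod_iB_i=p$, and $\gamma_p\sim\sqrt{2p/\pi}$ by Wallis' formula.

For *goods*, an item in position $k$ of an agent's ranking has utility $g(k)$, where $g\ge0$ is nonincreasing. For *chores*, it has cost $c(k)$, where $c\ge0$ is nondecreasing and not identically zero. Both are additive. Social welfare and social cost are sums over the agents. Writing $\overline{\mathrm{sc}}$ for expected social cost, the *ratio* of a policy is
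$$R(\sigma)=\sup_c\ \frac{\overline{\mathrm{sc}}(\sigma,c)}{\min_{\sigma'}\overline{\mathrm{sc}}(\sigma',c)}.$$

An item is *$\ell$-bad* for an agent if it is among her $\ell$ lowest ranked items. We always write $\varepsilon=\ell/p$. Let $C_i(\ell)$ be the expected number of $\ell$-bad items that agent $i$ receives. Let $C(\ell)=\sum_iC_i(\ell)$, and let $\mathrm{OPT}(\ell)$ be the minimum of $C(\ell)$ over all policies.

Every cost function is a nonnegative combination of the indicators of being $\ell$-bad. Since the minimum of a sum is at least the sum of the minima,
$$R(\sigma)=\max_{1\le\ell\le p}\ \frac{C(\ell)}{\mathrm{OPT}(\ell)}.\tag{1}$$
Constants in asymptotic notation may depend on $n$.

## 3 Estimating the Expected Social Cost

An agent's past picks say nothing about how she orders the remaining items. Hence, given agent $i$'s ranking and the history, each pick by another agent is uniform among the remaining items. The recursions of Kalinowski et al. [2013a] rest on the same fact.

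**Lemma 1.** *Let $t\in S_i$ and $1\le j\le t$. The probability that agent $i$ picks an $\ell$-bad item at turn $t$ is at most*
$$\varepsilon^j\prod_{s\in S_i,\ s>t}\frac{s}{s-j}.$$
*Moreover, $C(1)=B_L/p$.*

*Proof.* A fixed set of $j$ of her $\ell$-bad items is still entirely available at turn $t$ with probability at most
$$\prod_{s\notin S_i,\ t<s\le p}\Big(1-\frac js\Big)=\frac{\binom tj}{\binom pj}\prod_{s\in S_i,\ s>t}\frac s{s-j}.$$
If her pick is $\ell$-bad then so are all $t$ remaining items, and $\binom tj$ of the $\binom\ell j$ such sets have survived. The bound follows from Markov's inequality and $\binom\ell j/\binom pj\le\varepsilon^j$.

An agent takes her worst item only at turn 1. So for $\ell=j=t=1$ every step above is an equality, which gives $C(1)$. ∎

Suppose $|S_i\cap[1,s]|=\beta s+O(1)$ for all $s\le p$. As $\ln\frac s{s-j}=\frac js+O(s^{-2})$, partial summation gives
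$$\prod_{s\in S_i,\ s>t}\frac s{s-j}=\Theta\big((p/t)^{j\beta}\big)\qquad\text{for }j\le\min(t,n+1).\tag{2}$$

**Example 1.** Under $12121$, the last agent receives her worst item with probability $\gamma_5/5=3/8$. Under $11112$ the probability is $1/5$.

**Lemma 2.** *Let $\tau$ be the largest turn at which agent $i$ picks an $\ell$-bad item, with $\tau=0$ if there is none. Then $\ell\,(C_i(\ell)-C_i(\ell-1))=\mathbf E(\tau)$.*

*Proof.* Condition on the whole profile except the order in which she ranks her $\ell$-bad items. This determines $\tau$ and the $\tau$ items left at that turn. She receives the best of her $\ell$-bad items exactly when it is one of these, which has probability $\tau/\ell$. ∎

We may also generate agent $i$'s ranking by giving the items independent uniform *values* in $[0,1]$, higher being better. The next lemma is a form of Rényi's [1953] representation of order statistics. Manurangsi and Suksompong [2021] use a similar description of round robin. Throughout, $\xi_1,\xi_2,\dots$ are independent exponential variables of mean 1.

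**Lemma 3.** *Let $S_i=\{t_1<\dots<t_N\}$, and let $W_j$ be the value of the item picked at turn $t_j$. Then $W_j$ is distributed as $\exp(-\sum_{k=j}^N\xi_k/t_k)$. If $K$ is binomial with parameters $p$ and $w$, then $\sum_j\mathbf P(W_j<w)=\mathbf E\,C_i(K)$.*

*Proof.* Let $v$ be the value of her previous pick, with $v=1$ initially. Given the history and the values of her picks, the remaining values are independent and uniform on $[0,v]$. The largest of $t$ of them is distributed as $ve^{-\xi/t}$, which proves the first claim.

For the second, the number $K$ of values below $w$ is independent of the rankings. The items with value below $w$ are exactly the $K$-bad ones. ∎

## 4 Comparison with Tailored Policies

We next bound what a policy can do when $\ell$ is known. The mechanism BestPref gives each item to an agent who ranks it highest. It is optimal among all mechanisms for every scoring function. It assigns an $\ell$-bad item only if that item is $\ell$-bad for everybody, so in expectation it assigns $p\varepsilon^n$ of them.

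**Proposition 1.**

1. *$\mathrm{OPT}(\ell)\ge\max(\varepsilon,p\varepsilon^n)$, and $\mathrm{OPT}(1)=1/p$.*
2. *For two agents, $\mathrm{OPT}(\ell)=\ell^2/p$.*
3. *If $\varepsilon\le1/6$ and $m=(6\varepsilon)^{n-1}p$, then $\mathrm{OPT}(\ell)\le\varepsilon(m+n)+n2^{-m}$.*

*Proof.* For part 1, the bound $p\varepsilon^n$ comes from BestPref. Now consider the fraction of remaining items that are $\ell$-bad for $L$. It does not decrease at her turns, and its expectation is unchanged at other turns. So the last item is $\ell$-bad for her with probability at least $\varepsilon$. Giving $L$ only the last turn achieves $C(1)=1/p$.

For part 2, let agent 1 take $p-\ell$ items and agent 2 the rest. Then $C_1(\ell)=0$ and $C_2(\ell)=\ell\varepsilon$.

For part 3, put $m_0=p$ and $m_i=\lceil6\varepsilon m_{i-1}\rceil$. This sequence is nonincreasing, and $m\le m_{n-1}\le m+n$. In order, each agent $i<n$ picks until $m_i$ items remain. Agent $n$ takes the rest, so $C_n(\ell)=\varepsilon m_{n-1}$.

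The $m_{i-1}$ items offered to agent $i<n$ are independent of her ranking. If $X$ of them are $\ell$-bad, she takes $\max(X-m_i,0)\le\binom X{m_i+1}$ of those. Hence
$$C_i(\ell)\le\binom{m_{i-1}}{m_i+1}\varepsilon^{m_i+1}\le\Big(\frac{e\varepsilon m_{i-1}}{m_i+1}\Big)^{m_i+1}\le2^{-m}.\qquad∎$$

**Proposition 2.** *For fixed $n$, $R(\mathrm{Alt})=\Theta(p^{1/n})$. For two agents, $R(\mathrm{Alt})=\gamma_p$.*

*Proof.* Both lower bounds follow from $C(1)/\mathrm{OPT}(1)=B_L$, using (2) for the first.

For the general upper bound, put $x=\varepsilon p^{1/n}$. By Lemma 1 and (2), each turn contributes $O(x)$ to $C(\ell)$, and a turn $t>n$ contributes $O(x^{n+1}t^{-1-1/n})$. If $x\le1$, the total is $O(x)=O(p^{1/n}\varepsilon)$. If $x>1$, we bound each turn $t\le nx^n$ by 1, and the total is $O(x^n)=O(p\varepsilon^n)$. Now apply Proposition 1.

For two agents we use Lemma 2. If the agent with the even turns receives $N$ items that are $\ell$-bad, then $\tau=2N$. Solving the resulting recursion downwards from $\ell=p$ gives
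$$C_{\rm even}(\ell)=\Big\lfloor\frac p2\Big\rfloor\frac{\ell(\ell-1)}{p(p-1)}.\tag{3}$$
For the other agent, $\tau=2N-1$ unless $N=0$. Let $P_\ell$ be the probability that she receives an $\ell$-bad item, and let $A(\ell)=C(\ell)-C(\ell-1)$. Then
$$\ell A(\ell)=2C(\ell)-P_\ell.\tag{4}$$
As $P_\ell$ is nondecreasing, subtracting consecutive instances of (4) gives $(\ell-2)A(\ell)\le(\ell-1)A(\ell-1)$ for $\ell\ge3$. So $A(\ell)\le(\ell-1)A(2)$ for $\ell\ge2$.

The case $p=2$ is trivial, so let $p\ge3$. A 2-bad item can be picked only at turns 1 and 2. By Lemma 1 and (3),
$$C(2)\le\frac{2\gamma_p}p+\frac1{p-1}\le\frac{2\gamma_p+3/2}p.\tag{5}$$
Since $C(1)=\gamma_p/p$ and $\gamma_p\ge3/2$, we get $A(2)\le2\gamma_p/p$. Thus $C(\ell)\le\frac{\gamma_p}p(1+\ell(\ell-1))\le\gamma_p\ell^2/p$. ∎

## 5 Lower Bounds for All Policies

We now come to our main results. Both suppose additive costs, sincere agents and full independence.

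**Theorem 1.** *Fix $n\ge2$. Every randomized policy has ratio $\Omega(p^{1/(2n-1)})$, and some deterministic policy has ratio $O(p^{1/(2n-1)})$.*

**Theorem 2.** *For two agents, the smallest ratio of a deterministic policy is $(1+o(1))(p/\pi)^{1/3}$.*

The obstacle is the identity $\prod_iB_i=p$. If $B_L$ is large, the last agent gets her worst item too often. If it is small, another agent is pushed too far down her ranking.

*Proof of Theorem 1.* Let $\rho=1/(2n-1)$. For the lower bound, take $p$ large and $\ell=\lceil8p^{1-2\rho}\rceil$. In part 3 of Proposition 1 we have $\varepsilon=\Theta(p^{-2\rho})$ and $m=\Theta(p^\rho)$. Hence $\mathrm{OPT}(\ell)=O(p^{-\rho})$.

Consider a deterministic policy. If $B_L\ge p^\rho$, then $C(1)/\mathrm{OPT}(1)\ge p^\rho$. Otherwise some agent $i\ne L$ has $B_i>p^{(1-\rho)/(n-1)}=p^{2\rho}$. Let her last pick be the $Q$th item from the bottom of her ranking. The $q$th smallest of $p$ uniform values has mean $q/(p+1)$, so Lemma 3 gives
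$$\frac{\mathbf E(Q)}{p+1}=\prod_{s\in S_i}\frac s{s+1}=\frac1{B_i}\prod_{s\in S_i}\frac{s^2}{s^2-1}\le\frac2{B_i}.$$
Therefore $\mathbf E(Q)\le\ell/2$, and $C(\ell)\ge\mathbf P(Q\le\ell)\ge1/2$. In both cases
$$\frac{C(1)}{\mathrm{OPT}(1)}+\frac{C(\ell)}{\mathrm{OPT}(\ell)}=\Omega(p^\rho).$$
Neither $\ell$ nor the constant depends on the policy. So the same inequality holds for every lottery, and (1) gives the lower bound.

For the upper bound, repeat the block $1\ldots(n-1)\,1\ldots(n-1)\,n$ up to length $p$, and reassign the last $n-1$ turns to agent $n$. Then (2) holds with $\beta=\rho$ for agent $n$ and $\beta=2\rho$ for the others. For any $\ell$, apply Lemma 1 with $j=1$ to the turns $t<n$ and with $j=n$ to the rest. As $n\rho<1$ and $2n\rho=1+\rho$,
$$C(\ell)=O\Big(\varepsilon p^\rho+\varepsilon^n\sum_{t=1}^p\big[(p/t)^{n\rho}+(p/t)^{1+\rho}\big]\Big)=O\big(p^\rho(\varepsilon+p\varepsilon^n)\big).$$
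This is $O(p^\rho)\,\mathrm{OPT}(\ell)$ by Proposition 1. ∎

The idea of giving the last picker fewer turns also appears, for a different objective, in the sesqui-round-robin policy of Aziz et al. [2024].

We prove Theorem 2 in three steps. We construct a policy, state an extremal inequality for the last picks of an arbitrary policy, and deduce the lower bound from it.

**The construction.** Let $m$ be odd with $3\le m\le p$. Give agent 2 the turns $1,3,\dots,m$ and agent 1 all the others. After $p-m$ picks, the agents alternate on agent 1's lowest $m$ items.

By (3), $C_1(\ell)=\ell(\ell-1)/(2m)$ for $\ell\le m$. For $\ell>m$,
$$C_1(\ell)=\ell-\frac{m+1}2=\frac{\ell(\ell-1)-(\ell-m)(\ell-m-1)}{2m}\le\frac{\ell(\ell-1)}{2m}.$$
For agent 2, use Lemma 1 with $j=1$ at turn 1 and $j=2$ at her other turns $t$, where the product equals $m/t$. This gives $C_2(\ell)\le\varepsilon\gamma_m+\varepsilon^2m\ln m$. Hence
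$$\frac{C(\ell)}{\ell^2/p}\le\Big(1-\frac1\ell\Big)\frac p{2m}+\frac{\gamma_m}\ell+\frac{m\ln m}p.$$
Choose $2m\sim\pi^{1/3}p^{2/3}$. Then $p/(2m)$ and $\gamma_m$ are both asymptotic to $(p/\pi)^{1/3}$, and the last term tends to zero. This proves the upper bound.

**An extremal inequality.** Call $(x_k)_{k\ge1}$ *admissible* if $x_k=1/t_k$ for integers $2\le t_1<t_2<\cdots$. The list of integers may be finite, in which case $t_k=\infty$ and $x_k=0$ afterwards. Define
$$Y_j=\sum_{k<j}\ln(1-x_k)+\sum_{k\ge j}\big(x_k\xi_k+\ln(1-x_k)\big),\qquad Z_j=\frac{e^{-2Y_j}}\pi.\tag{6}$$
As $x_k\le1/(k+1)$, the tail of the series beyond index $r$ has mean and variance $O(1/r)$. So the series converges in $L^2$, uniformly over admissible sequences.

**Proposition 3.** *If $(x_k)$ is admissible and $\sum_j\mathbf P(Z_j<z)\le\theta z$ for all $z>0$, then $\theta\ge1$.*

The proof is in the Appendix. The value $\theta=1$ is attained by $t_k=2k$, which corresponds to alternation.

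**Proving the lower bound.** Suppose that for some $\theta<1$ and infinitely many $p$, a deterministic policy has ratio $R$ with $R^3\le\theta p/\pi$. Let $i$ be the agent other than $L$, with turns $t_1<\dots<t_N$. These turns define an admissible sequence. Since $B_L\le R$, we have $B_i\ge p/R$. Also $B_i\le N+1$, so $N\to\infty$.

By Lemma 3, $Z_j$ is distributed as $(B_iW_j)^2/\pi$ for $j\le N$. Fix $z$ and put $w=\sqrt{\pi z}/B_i$, which is below 1 for large $p$. Since $C_i(\ell)\le R\ell^2/p$, Lemma 3 gives
$$\sum_{j\le N}\mathbf P(Z_j<z)\le\frac Rp\,\mathbf E(K^2)\le R(pw^2+w)\le\frac{\pi R^3}p\,z+\frac{R^2}p\sqrt{\pi z}\le\theta z+o(1).$$

Pass to a subsequence along which every $x_k$ converges. The limit is admissible, and each $Y_j$ converges in $L^2$. By the portmanteau theorem and Fatou's lemma, the limit satisfies $\sum_j\mathbf P(Z_j<z)\le\theta z$ for all $z$. This contradicts Proposition 3 and proves Theorem 2. ∎

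## 6 Goods and Strategic Behaviour

In this section there are two agents. We use the following result, due to Kohler and Chandrasekaran [1971] for alternation and to Kalinowski et al. [2013b] for all policies.

> With complete information, additive utilities and no ties between items, the subgame perfect equilibrium allocation is unique. It is found by going through the turns from last to first, giving the owner of each turn the unassigned item that her opponent ranks lowest.

This covers chores too, since the policy fixes the size of each bundle. By *strategic play* we mean this allocation. If the scoring function has ties, it remains an equilibrium allocation by continuity, though there may be others.

**Lemma 4.** *Under strategic play, the expected number of items that go to an agent who ranks them in her top $k$ is $2k-C^{\rm rev}(k)$. Here $C^{\rm rev}$ refers to sincere play of the reversed policy.*

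*Proof.* The procedure above is sincere play of the reversed policy, with each agent using the reverse of her opponent's ranking. These rankings are again independent and uniform. An agent loses one of her top $k$ items exactly when her opponent takes a $k$-bad item in this play. ∎

**Example 2.** For $p=3$, the expected numbers of first, second and third choices received are as follows.

| Policy | First | Second | Third |
|---|---|---|---|
| $112$, sincere or strategic | $4/3$ | $4/3$ | $1/3$ |
| $122$, sincere or strategic | $5/3$ | $2/3$ | $2/3$ |
| $121$, sincere | $5/3$ | $5/6$ | $1/2$ |
| $121$, strategic | $3/2$ | $7/6$ | $1/3$ |

**Theorem 3.** *For two agents under full independence, any $p$ and any scoring function as in Section 2, Alt has*

1. *at least $15/16$ of the expected welfare of BestPref for goods with sincere play;*
2. *at least $9/10$ of the expected welfare of BestPref for goods with strategic play;*
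3. *at most $9/8$ of the expected cost of BestPref for chores with strategic play.*

*Each constant is attained, even if BestPref is replaced by the best policy.*

*Proof.* Tightness follows from Example 2 with $g=(1,1,0)$, $g=(1,0,0)$ and $c=(0,1,1)$ respectively.

For the bounds, linearity lets us restrict to scoring functions with values 0 and 1. Let $D(\ell)=C(\ell)-\ell^2/p$ for sincere play of Alt, and let $k=p-\ell$. The reverse of Alt is Alt, up to renaming the agents. By Lemma 4, $D(\ell)$ is therefore the gap to BestPref in each of three cases:

- sincere play with the top $k$ goods valued, where BestPref achieves $k(2p-k)/p$;
- strategic play with the top $\ell$ goods valued, where it achieves $\ell(2p-\ell)/p$;
- strategic play with the bottom $k$ chores costly, where it achieves $k^2/p$.

As $D(0)=D(p)=0$, we may suppose $1\le k\le p-1$. By (4), $C(\ell-1)-\frac12\le(1-\frac2\ell)(C(\ell)-\frac12)$ for $\ell\ge2$. Starting from $C(p)=p$, this gives $C(\ell)\le\frac12+(p-\frac12)\frac{\ell(\ell-1)}{p(p-1)}$, or equivalently
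$$pD(\ell)\le\frac{k(k-1)}{2(p-1)}.\tag{7}$$

For part 1, (7) gives
$$\frac{pD(\ell)}{k(2p-k)}\le\frac{k-1}{2(p-1)(2p-k)}\le\frac{p-2}{2(p^2-1)}.$$
The last term is at most $1/16$ unless $p=4$. For $p=4$ and $k\le2$, the middle term is at most $1/36$. For $p=4$ and $k=3$, we have $D(1)=1/8$ and the left side is $1/30$.

For part 2 we need $pD(\ell)\le\ell(2p-\ell)/10$. If $\ell\ge3$, this follows from $pD(\ell)\le k/2$ and $\ell(2p-\ell)\ge6k$. For $\ell\le2$ we use $\gamma_p\le(2p+9)/10$. This holds for $p\le3$ and extends by induction, since for odd $p\ge3$ we have $\gamma_{p+1}=\gamma_p$ and $\gamma_{p+2}-\gamma_p=\gamma_p/(p+1)\le2/5$. Hence $pD(1)=\gamma_p-1\le(2p-1)/10$. By (5), $pD(2)\le2\gamma_p-5/2\le(4p-4)/10$.

For part 3, (7) gives
$$\frac{pD(\ell)}{k^2}\le\frac{k-1}{2k(p-1)}\le\frac{p-2}{2(p-1)^2}\le\frac18.\qquad∎$$

Theorem 3 of Kalinowski et al. [2013a] concerns policies, such as Alt, that equal their reversal up to renaming. It asserts for every utility function that such a policy is optimal for strategic play whenever it is optimal for sincere play. This is not so.

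**Proposition 4.** *For two agents and every $p\ge3$, there is a strictly decreasing utility function for which Alt maximizes expected welfare under sincere play but not under strategic play.*

*Proof.* Add a bonus $M>0$ to the Borda utility of the top item. Under sincere play, Alt maximizes expected Borda welfare [Kalinowski et al., 2013a, Theorem 1]. It also maximizes the expected number of first choices, by (7) with $k=1$. So it is optimal.

Under strategic play, Lemma 4 shows that Alt yields $2-\gamma_p/p$ first choices, whereas $12\ldots2$ yields $2-1/p$. As $\gamma_p>1$, the latter policy is better for large $M$. ∎

For instance, take $g=(5,2,1)$ in Example 2. The policy $121$ has welfare $63/6$ under sincere play and $61/6$ under strategic play, while $122$ has $62/6$ under both. The reason is that reversing the rankings replaces $g(k)$ by $-g(p+1-k)$. For linear $g$ this only adds a constant, so Alt remains optimal for strategic Borda agents.

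## 7 Conclusions

Under additive values and full independence, the optimality of one policy for all linear scoring functions does not extend, even approximately, to all cost functions. For a fixed number of sincere agents, the unavoidable loss is $\Theta(p^{1/(2n-1)})$. For two such agents and deterministic policies, it is asymptotic to $(p/\pi)^{1/3}$. With two agents, alternation loses only a small constant factor for goods or under strategic play.

Several questions remain. What is the leading constant for randomized policies, or for more agents? Does alternation achieve $15/16$ of the best policy for goods with any number of agents? Does strategic play keep the ratio for chores bounded with three agents?

## Appendix: Proof of Proposition 3

Suppose for a contradiction that an admissible sequence satisfies
$$\sum_j\mathbf P(Z_j<z)\le\theta z\quad\text{for all }z>0,\qquad\text{with }0<\theta<1.\tag{8}$$
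We compare it with $x_k^*=1/(2k)$. Define $Y_j^*$ and $Z_j^*$ by (6), using the same $\xi_k$.

### A.1 Technical lemmas

**Lemma 5.** *The $Z_j^*$ are the points of a Poisson process of rate 1 on $(0,\infty)$.*

*Proof.* By Wallis' formula, $\prod_{k\le N}(1-x_k^*)^{-2}\sim\pi N$. So $Z_j^*$ is the limit of $N\exp(-\sum_{k=j}^N\xi_k/k)$. By Rényi's representation, these $N$ variables are jointly the order statistics of $N$ uniform points in $[0,N]$. Such points converge to the Poisson process. ∎

In particular, $Z_j^*$ has the gamma distribution of shape $j$. Hence $\sum_j\mathbf P(Z_j^*<z)=z$ and $\mathbf E(1/Z_2^*)=1$.

**Lemma 6.** *We have $t_1=2$, $t_2=4$ and $\mathbf E(1/Z_2)\le\theta$.*

*Proof.* As $\sum x_k^2<\infty$, moments of $Z_j$ can be computed factor by factor. Using $\mathbf E\,e^{x\xi}=1/(1-x)$,
$$\mathbf E(Z_j^{-1/2})=\sqrt\pi\prod_{k<j}(1-x_k),\qquad\mathbf E(1/Z_2)=\pi(1-x_1)^2\prod_{k\ge2}\frac{(1-x_k)^2}{1-2x_k}.\tag{9}$$
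For every $J$, (8) implies
$$\sum_{j\le J}\mathbf E(Z_j^{-1/2})\le\int_0^\infty\frac{\min(J,\theta z)}{2z^{3/2}}\,dz=2\sqrt{\theta J}.$$
If $t_1\ge3$, then $J=2$ gives $\theta\ge\frac\pi8(1+\frac23)^2>1$. So $t_1=2$. If $t_2\ge5$, then $t_k\ge k+3$ for $k\ge2$, and $J=6$ gives
$$\theta\ge\frac\pi{24}\Big(1+\frac12+\frac25+\frac13+\frac27+\frac14\Big)^2=\frac\pi{24}\Big(\frac{1163}{420}\Big)^2>1.003.$$
So $t_2\le4$.

Since $t_1=2$, we have $Z_1=Z_2e^{-\xi_1}$, where $e^{-\xi_1}$ is uniform on $[0,1]$ and independent of $Z_2$. Thus $\mathbf E\min(1/z,1/Z_2)=\mathbf P(Z_1<z)/z\le\theta$. Letting $z\to0$ gives $\mathbf E(1/Z_2)\le\theta$.

Every factor of the infinite product in (9) is at least 1. So $t_2=3$ would give $\theta\ge\pi/3>1$. ∎

We next choose a weight against which to integrate (8). For $u\in[\frac12,1]$ put $a(u)=\max(u,\frac58)^{-2}-1$, and define
$$\psi(z)=\int_{1/2}^1a(u)e^{-a(u)z}\,du,\qquad\mu_k=\int_{1/2}^1(1+a(u))^{1-k}\,du.$$
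The function $\psi$ is positive, bounded and decreasing, and $\int_0^\infty\psi=\frac12$. Direct integration gives
$$\mu_k=\frac1{2k-1}+\eta_k,\qquad\eta_k=\Big(\frac{25}{64}\Big)^{k-1}\frac{k-3}{4(2k-1)}.$$

**Lemma 7.** *For $k\ge3$, $0\le\eta_k\le(2k-1)^{-3}$.*

*Proof.* Clearly $\eta_k\ge0$ and $\eta_3=0$. For $k=4,5,6$, the values of $(2k-1)^3\eta_k$ are $0.730\ldots$, $0.942\ldots$ and $0.825\ldots$. This sequence is log-concave for $k\ge4$, so it keeps decreasing. ∎

**Lemma 8.** *We have $\mathbf E\,\psi(Z_j^*)=\mu_j-\mu_{j+1}$. For $k\ge2$,*
$$\lambda_k:=\sum_{j\le k}\mathbf E\big(\psi(Z_j^*)\,\xi_k\big)=\frac k{k-1}\Big(\frac12-\mu_k\Big).$$

*Proof.* The first claim follows from $\mathbf E\,e^{-aZ_j^*}=(1+a)^{-j}$.

Let $\xi'$ be a further independent exponential variable. The density of $\xi_k+\xi'$ is $xe^{-x}$, so $\mathbf E(\psi(Z_j^*)\xi_k)=\mathbf E\,\psi(Z_j^*e^{-\xi'/k})$ for $j\le k$. Given $Z_{k+1}^*$, the first $k$ points are the order statistics of $k$ uniform points in $[0,Z_{k+1}^*]$. Also $Z_{k+1}^*e^{-\xi'/k}$ is distributed as $Z_k^*$. Hence $\lambda_k=k\int_0^1\mathbf E\,\psi(vZ_k^*)\,dv$. Finally,
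$$\int_0^1\mathbf E\big(ae^{-avZ_k^*}\big)\,dv=\int_0^1\frac{a\,dv}{(1+av)^k}=\frac{1-(1+a)^{1-k}}{k-1},$$
and integrating over $u$ gives the result. ∎

### A.2 The convexity argument

Put $\delta_k=x_k-x_k^*$ and $\Delta_k=\ln\frac{1-x_k}{1-x_k^*}$. Both vanish for $k\le2$ by Lemma 6. Both are $O(1/k)$, and $\delta_k+\Delta_k=O(1/k^2)$. We derive two inequalities and show that they are incompatible.

**The first inequality.** By Lemma 6, $\mathbf E(1/Z_2)<1=\mathbf E(1/Z_2^*)$. Taking logarithms in (9),
$$\sum_{k\ge3}\Big(2\Delta_k-\ln\frac{1-2x_k}{1-2x_k^*}\Big)<0.\tag{10}$$

**The second inequality.** Let $\varphi(z)=\int_z^\infty\psi(s)\,ds/s$. By (8),
$$\sum_j\mathbf E\,\varphi(Z_j)=\int_0^\infty\frac{\psi(s)}s\sum_j\mathbf P(Z_j<s)\,ds\le\frac\theta2<\frac12=\sum_j\mathbf E\,\varphi(Z_j^*).$$
The function $y\mapsto\varphi(e^{-2y}/\pi)$ has the increasing derivative $2\psi(e^{-2y}/\pi)$, so it is convex. Therefore $\varphi(Z_j)\ge\varphi(Z_j^*)+2\psi(Z_j^*)(Y_j-Y_j^*)$, and we obtain
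$$\sum_j\sum_k\mathbf E\Big(\psi(Z_j^*)\big(\Delta_k+\mathbf 1_{k\ge j}\,\delta_k\xi_k\big)\Big)<0.$$

This double series converges absolutely. Indeed, $\mathbf E\,\psi(Z_j^*)=O(1/j^2)$ by Lemma 8, so a term with $k<j$ is $O(1/(kj^2))$. A term with $k\ge j$ equals
$$(\delta_k+\Delta_k)\,\mathbf E\,\psi(Z_j^*)+\delta_k\operatorname{Cov}(\psi(Z_j^*),\xi_k).$$
The first part is $O(1/(k^2j^2))$. The covariances are nonnegative, as $\psi(Z_j^*)$ increases with $\xi_k$. Their sum over $j\le k$ is $\lambda_k-\frac12+\mu_{k+1}=O(1/k)$.

We may therefore sum over $j$ first. Since $\sum_j\mathbf E\,\psi(Z_j^*)=\mu_1=\frac12$, this gives
$$\sum_{k\ge3}\Big(\lambda_k\delta_k+\frac{\Delta_k}2\Big)<0.\tag{11}$$

**The contradiction.** Let $f(x)=\ln(1-x)-\frac14\ln(1-2x)$. Adding a quarter of (10) to (11) yields
$$\sum_{k\ge3}\big(f(x_k)-f(x_k^*)+\lambda_k\delta_k\big)<0.\tag{12}$$
We have $-f'(x_k^*)=\frac k{k-1}\big(\frac12-\frac1{2k-1}\big)$. By Lemma 8, the $k$th term of (12) therefore equals
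$$\big[f(x_k)-f(x_k^*)-f'(x_k^*)\delta_k\big]-\frac k{k-1}\,\eta_k\delta_k.$$
On $[0,\frac12)$, the second derivative $f''(x)=(1-2x)^{-2}-(1-x)^{-2}$ is nonnegative and increasing. We distinguish two cases.

*Case 1: $\delta_k\le0$.* The bracket is nonnegative by convexity, and $\eta_k\ge0$. So the term is nonnegative.

*Case 2: $\delta_k>0$.* Since $t_k$ is an integer, $t_k\le2k-1$, and so $\delta_k\ge\frac1{2k(2k-1)}$. Moreover,
$$f''(x_k^*)=\frac{k^2(4k-3)}{(k-1)^2(2k-1)^2}\ge\frac{4k^2}{(k-1)(2k-1)^2}.$$
By Taylor's theorem and Lemma 7, the bracket is at least
$$\frac{f''(x_k^*)}2\,\delta_k^2\ \ge\ \frac k{k-1}\cdot\frac{\delta_k}{(2k-1)^3}\ \ge\ \frac k{k-1}\,\eta_k\delta_k.$$
So the term is again nonnegative.

Every term of (12) is thus nonnegative, a contradiction. Hence $\theta\ge1$. ∎
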